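# CONFIDENCE BOUNDS FOR A BOUNDED EXPECTED COST WHICH DOMINATE GAFFKE'S BOUNDS UNDER I.I.D. SAMPLING

Claude

*Autonomous unpublished manuscript*

## FOREWORD

An expected cost is to be enclosed between two numbers computed from $s$ independent, identically distributed observations. All that is known in advance is a finite interval containing the cost. We construct nonrandomized bounds which hold with the prescribed probability for every sample size, level and distribution. On no sample are they worse than Gaffke's bounds. The upper bound is strictly better exactly when some observation lies strictly between Gaffke's upper bound and the upper end of the interval. For a nondegenerate cost and a fixed level we compute the gain to order $1/s$. To this order the new bounds, unlike Gaffke's, do not depend on the interval.

## CONTENTS

1. Introduction
2. Problem formulation
3. Bounds for the inner problem
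4. Bounds for the optimal value

## 1. INTRODUCTION

Consider the stochastic program

$$\min_{x\in X}F(x),\qquad F(x)=\int f(x,\omega)\,dH(\omega), \tag{1}$$

where $H$ is accessible only through a sample $\omega_1,\dots,\omega_s$. Bounds for (1) rest on an inner problem: to bound $\mu=\int g\,dH$ for one function $g=f(x,\cdot)$ with values in a known interval $[L,M]$.

Gaivoronski [5, Theorem 1] obtained such bounds as weighted sums of the ordered observations, with weights taken from the level-$\alpha$ binomial limits of Clopper and Pearson [3]. His theorem states that they converge to $\mu$ and differ by less than $(M-L)\sqrt{2|\ln\alpha|/s}$. It gives no probability of enclosing $\mu$.

His upper bound is known in auditing as the Stringer bound. Let $z_\alpha$ be the upper normal quantile and $G$ the distribution function of $g(\omega)$. By Bickel [1] and Pap and van Zuijlen [12], this bound differs from the sample mean asymptotically by $z_\alpha s^{-1/2}\int\sqrt{G(1-G)}$. The integral exceeds the standard deviation $\sigma$ unless $g(\omega)$ takes at most two values.

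The present benchmark is the bound of Gaffke [6], also studied by Learned-Miller and Thomas [8]. Vlassis and Thomas [15] proved that it is valid for every $s$. Ming, Ramdas, Shen, Wang and Waudby-Smith [11] showed that it attains the efficient first-order term $z_\alpha\sigma/\sqrt s$. Bissias and Learned-Miller [2] showed that it is optimal among bounds which order the samples as it does. Efficient intervals based on betting are given in [9], [10].

Some improvements of Gaffke's bound are constructed in [11], for independent observations with a common mean. The case $s=2$ is settled there. For $s\ge3$ the explicit improvement lowers the p-value to $1/40$ above the permutations of one particular vector, and further improvements come from an infinite completion procedure. The authors regard these as mainly of theoretical interest.

For identically distributed observations we give a single formula for bounds which:

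- are valid for all $s$, all $\alpha\in(0,1)$ and all $H$;
- are at least as tight as Gaffke's on every sample;
- satisfy the width estimate and the convergence statement of [5], and have the efficient first-order term;
- for $\sigma>0$, replace the term $(M-\mu)/s$ in Gaffke's upper bound by $\delta/s$, where $\delta=\int(g-\mu)_+^3\,dH\big/\int(g-\mu)_+^2\,dH$.

The gain is thus of exact order $1/s$ whenever $\mu<g(\omega)<M$ has positive probability. No sample-by-sample comparison with [5], [9] or [10] is claimed, except that for $g$ with values in $\{L,M\}$ our bounds equal those of [5].

Section 2 defines the bounds and proves the analytic lemmas. Section 3 contains the main theorem, and Section 4 returns to (1). Domination by mixtures of chains, with a randomly placed switch, is the method of Vlassis and Thomas [15]. Our starting ratio (12) is a leave-one-out quantity, close in spirit to the tests of [9], and no novelty is claimed for it. The contribution is the function $R$ in (5) and the inequalities which allow the two ideas to be combined.

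## 2. PROBLEM FORMULATION

**Informal statement.** From the values $\xi_i=g(\omega_i)$ compute two numbers, as close together as possible, which enclose $\mu$ with a prescribed probability.

Two conditions are in force throughout.

1. The function $g$ is measurable and $L\le g\le M$, with known finite $L<M$.
2. The observations $\omega_1,\omega_2,\dots$ are independent and have the same law $H$.

For a trial value $\theta<M$ put

$$c_i=\frac{\theta-\xi_i}{M-\theta}\ge-1,\qquad u_i=\max(-c_i,0)\in[0,1],\qquad v_i=\max(c_i,0). \tag{2}$$

Let $\varepsilon,\varepsilon_0,\varepsilon_1,\dots$ be independent standard exponential variables. The symbols $\mathbf P,\mathbf E$ refer to auxiliary variables such as these, and $\mathbf P^s$ refers to the sample. The variables $Y=\varepsilon_0+\sum u_i\varepsilon_i$ and $\Lambda=\sum v_i\varepsilon_i$ are independent. Put

$$K(c)=\mathbf P\{Y>\Lambda\},\qquad K^0(c)=\mathbf P\{Y-\varepsilon_0>\Lambda\}. \tag{3}$$

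Here $K$ is Gaffke's p-value. The function $K^0$ corresponds to Rubin's Bayesian bootstrap [13], which ignores $M$ and has no coverage guarantee.

We shall replace $Y$ by a stochastically smaller variable. For $\lambda>0$ define a probability density on $z>0$ by

$$w(z)=\frac{e^{-\lambda z}P_u(z)}{D(\lambda)},\qquad P_u(z)=\prod_i(1-u_i+u_iz), \tag{4}$$

where $D(\lambda)$ is the normalizing constant. Put

$$T_u(\lambda)=\int_1^\infty w(z)\,dz,\qquad T_u(0)=1,\qquad R(c)=\mathbf E\,T_u(\Lambda). \tag{5}$$

The function $T_u$ is elementary. If $P_u(z)=\sum\pi_jz^j$ and $P_u(1+z)=\sum e_jz^j$, then

$$T_u(\lambda)=e^{-\lambda}\,\frac{\sum j!\,e_j\lambda^{-j}}{\sum j!\,\pi_j\lambda^{-j}}.$$

For positive functions we write $\psi_1\succeq\psi_2$ if $\psi_1/\psi_2$ is nondecreasing. When both are normalized to densities, every nondecreasing function then has at least as large a mean under $\psi_1$ as under $\psi_2$.

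Means and covariances under $w$ are denoted by $\langle\cdot\rangle$ and $\operatorname{Cov}$. Let $\kappa_1,\kappa_2,\kappa_3$ be the mean, variance and third central moment of $w$, and let $\iota$ be the indicator of $z>1$. For $u_j>0$ put $a_j=1/u_j-1\ge0$. We use Stein's kernel [14]

$$\tau(z)=\frac1{w(z)}\int_z^\infty(y-\kappa_1)w(y)\,dy .$$

It is a rational function, positive for $z>0$, with $\tau(0)=0$. Integration by parts gives $\langle\tau\rangle=\kappa_2$ and $2\operatorname{Cov}(\tau,z)=\kappa_3$.

**LEMMA 1.** *The function $\lambda\tau(z)-z$ is nondecreasing and $\tau(z)/z$ is nonincreasing. For every nondecreasing $h$ of polynomial growth,*

$$0\le\operatorname{Cov}(\tau,h)\le\frac{\kappa_2}{\kappa_1}\operatorname{Cov}(z,h). \tag{6}$$

PROOF. If all $u_j=0$, then $\tau=z/\lambda$ and the statements are clear. Otherwise, with sums over $u_j>0$,

$$\tau'=\kappa_1-z+\Big(\lambda-\sum\frac1{z+a_j}\Big)\tau .$$

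1. Put $A=\lambda\tau-z$. Differentiating once more gives

$$(wA')'=w\sum\frac{A-a_j}{(z+a_j)^2}.$$

The right side has the sign of $A-\bar a$, where $\bar a(z)\ge0$ is the mean of the $a_j$ with weights $(z+a_j)^{-2}$. As $z$ grows these weights shift towards the larger $a_j$, so $\bar a$ is nondecreasing.

Suppose that $A'<0$ on a maximal interval $(z_1,z_2)$. The negative function $wA'$ tends to zero at $z_2$, also if $z_2=\infty$. Hence $A>\bar a$ at points arbitrarily close to $z_2$. Since $A-\bar a$ decreases on the interval, it is positive throughout, and $wA'$ increases there. This excludes $A'(z_1)=0$, so $z_1=0$. But then $A<A(0)=0\le\bar a$, a contradiction.

2. Put $Q=\tau/z$ and $k(z)=\lambda-\sum a_j(z+a_j)^{-2}$. The function $k$ is nondecreasing, and the equation for $\tau$ gives

$$(z^2wQ')'=zw\,(Qk-1).$$

Suppose that $Q'>0$ on a maximal interval. The positive function $z^2wQ'$ tends to zero at both its ends. Hence $Qk>1$ at points arbitrarily close to the left end. By the monotonicity of $Q$ and $k$, this inequality holds on the whole interval. So $z^2wQ'$ increases and cannot tend to zero at the right end, a contradiction.

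3. The left inequality in (6) holds because $\tau$ increases. The right one holds because $\tau-\kappa_2z/\kappa_1$ has mean zero and can change sign only from plus to minus. ∎

The function $T_u$ decreases from 1 to 0, and

$$d_u(\lambda):=-T_u'(\lambda)=\operatorname{Cov}(z,\iota)=\tau(1)w(1)>0 .$$

**LEMMA 2.** *Let $\tilde u$ be obtained by appending a number $t\in(0,1]$ to $u$. Then, as functions of $\lambda>0$:*

1. *$d_u$ is log-concave.*
2. *The function $r=t/(1-t+t\kappa_1)$ is nondecreasing, and*
$$T_{\tilde u}-T_u=r\,d_u. \tag{7}$$
3. *$d_{\tilde u}\succeq d_u$.*

PROOF. Write $d=d_u$ and $\phi=d'/d$. Derivatives are taken in $\lambda$, so that $\kappa_1'=-\kappa_2$ and $\kappa_2'=-\kappa_3$.

1. We use a sign-change argument of the classical kind [7]. Fix $\lambda_0$ with $\phi_0=\phi(\lambda_0)\ne0$. Choose $C_0,C_1$ so that

$$\Theta(\lambda)=T_u(\lambda)-C_0-C_1e^{\phi_0\lambda}$$

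and $\Theta'$ vanish at $\lambda_0$. Then $C_1\phi_0<0$, $\Theta''(\lambda_0)=0$ and $\Theta'''(\lambda_0)=-d(\lambda_0)\phi'(\lambda_0)$.

Let $P^+$ equal $P_u$ for $z>0$ and zero otherwise. Then

$$D(\lambda)\Theta(\lambda)=\int_{-\infty}^{\infty}e^{-\lambda z}k(z)\,dz,\qquad k(z)=(\iota(z)-C_0)P^+(z)-C_1P^+(z+\phi_0).$$

The triple zero of $\Theta$ means that $e^{-\lambda_0z}k$ is orthogonal to $1,z,z^2$.

For $z\le0$ we have $k\ge0$. Since $P^+$ is log-concave and $C_1\phi_0<0$, the ratio $k/P_u$ is nonincreasing on $(0,1)$ and on $(1,\infty)$. So there are points $z_-\le1\le z_+$ which, together with 1, divide the line into intervals where $k$ has the weak signs $+,-,+,-$.

If $z_+=\infty$, orthogonality to $(z-z_-)(z-1)$ forces $k=0$ almost everywhere. Otherwise $k(z)(z-z_-)(z-1)(z-z_+)\le0$. In both cases $\int z^3e^{-\lambda_0z}k\,dz\le0$. Therefore $\Theta'''(\lambda_0)\ge0$ and $\phi'(\lambda_0)\le0$.

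The zeros of $\phi$ are isolated, because $d$ is analytic and nonconstant. By continuity $\phi'\le0$ everywhere.

2. We have $T_{\tilde u}=\langle(1-t+tz)\iota\rangle/(1-t+t\kappa_1)$, which is (7). The function $r$ increases because $\kappa_1$ decreases.

3. Differentiation and integration by parts give

$$d'=-\operatorname{Cov}\big((z-\kappa_1)^2,\iota\big)=(\kappa_1-1)d-\operatorname{Cov}(\tau,\iota).$$

Hence, by (6),

$$\kappa_1-1-\kappa_2/\kappa_1\le\phi\le\kappa_1-1. \tag{8}$$

First let $t=1$, and mark the quantities belonging to $\tilde u$ by a tilde. Then $\tilde w=zw/\kappa_1$, so

$$\tilde\kappa_1=\kappa_1+\frac{\kappa_2}{\kappa_1},\qquad \tilde\kappa_2=\kappa_2+\frac{\kappa_3}{\kappa_1}-\frac{\kappa_2^2}{\kappa_1^2}.$$

Inequality (6) with $h=z$ gives $\kappa_3\le2\kappa_2^2/\kappa_1$, whence $\tilde\kappa_2/\tilde\kappa_1\le\kappa_2/\kappa_1$. Applying (8) to both vectors, we get $\tilde\phi\ge\kappa_1-1\ge\phi$. This settles the case $t=1$.

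For general $t$, (7) gives $d_{\tilde u}/d_u=1-r'-r\phi$, and $r'=\kappa_2r^2$. Therefore

$$(d_{\tilde u}/d_u)'=-r\big[\phi'+r(\kappa_2\phi-\kappa_3)+2\kappa_2^2r^2\big].$$

At fixed $\lambda$ the bracket is convex in $r\in[0,1/\kappa_1]$. It is nonpositive at $r=0$ by statement 1, and at $r=1/\kappa_1$ by the case $t=1$. So it is nonpositive throughout. ∎

**LEMMA 3.** *For $\lambda>0$,*

$$\mathbf P\{Y-\varepsilon_0>\lambda\}\le T_u(\lambda)\le\mathbf P\{Y>\lambda\}. \tag{9}$$

*The right inequality is strict if and only if some $u_j\in(0,1)$.*

PROOF. Put $u_0=1$, $a_0=0$. For a nonempty set $I$ of indices with $u_j>0$ let

$$J(z)=\mathbf P\Big\{\sum_{j\in I}\frac{\varepsilon_j}{z+a_j}>\lambda\Big\},\qquad z>-\min_I a_j .$$

This function decreases from 1 to 0, and $J(1)=\mathbf P\{\sum_Iu_j\varepsilon_j>\lambda\}$.

The derivative of such a probability in the coefficient of $\varepsilon_j$ is the density at $\lambda$ of the same sum with an independent copy of its $j$-th term added. Also, the density of $\varepsilon_j/(z+a_j)$ at $y$ is $(1-u_j+u_jz)e^{(1-z)y}$ times that of $u_j\varepsilon_j$. Consequently

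$$-J'(z)=e^{(1-z)\lambda}\prod_{l\in I}(1-u_l+u_lz)\sum_{j\in I}\frac{u_j^2\,p_j(\lambda)}{1-u_j+u_jz}, \tag{10}$$

where $p_j$ is the density of $\sum_Iu_l\varepsilon_l+u_j\varepsilon$.

Take $I=\{j\ge1:u_j>0\}$; if this set is empty, the left inequality is trivial. By (10), $w\succeq-J'$ on $z>0$. Hence $J(1)\le J(1)/J(0+)\le T_u(\lambda)$.

Now add the index 0 to $I$. Then $-J'$ is a density on $z>0$ proportional to $w\chi$, and

$$\mathbf P\{Y>\lambda\}-T_u(\lambda)=\frac{\operatorname{Cov}(\chi,\iota)}{\langle\chi\rangle},\qquad \chi(z)=\sum_{j\in I}\frac{u_j^2\,p_j(\lambda)\,z}{1-u_j+u_jz}. \tag{11}$$

The function $\chi$ is strictly increasing if some $u_j\in(0,1)$, and constant otherwise. ∎

**LEMMA 4.** *Suppose that $c$ has $k\ge1$ positive coordinates, all equal to $b$. With $\zeta=1+1/b$,*

$$\frac{\int_1^\zeta(\zeta-z)^{k-1}P_u(z)\,dz}{\int_0^\zeta(\zeta-z)^{k-1}P_u(z)\,dz}\le R(c). \tag{12}$$

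PROOF. Display the dependence on $\lambda$ by a subscript, and put $T(\lambda,z)=\int_z^\infty w_\lambda$. Then $\partial_\lambda T=-\tau_\lambda(z)w_\lambda(z)$. The function

$$J(z)=\mathbf E\,T\Big(\frac{\varepsilon_1+\dots+\varepsilon_k}{\zeta-z},\,z\Big),\qquad 0\le z<\zeta,$$

decreases from 1 to 0, and $J(1)=R(c)$. The integrand is monotone in $z$, so Tonelli's theorem permits differentiation under the expectation. Inserting the gamma density, we obtain

$$-J'(z)=(\zeta-z)^{k-1}P_u(z)\int_0^\infty\big(\zeta-z+\lambda\tau_\lambda(z)\big)\frac{\lambda^{k-1}e^{-\zeta\lambda}}{(k-1)!\,D(\lambda)}\,d\lambda .$$

By Lemma 1 the integral is nondecreasing in $z$. Thus $-J'\succeq(\zeta-z)^{k-1}P_u$ on $(0,\zeta)$, which gives (12). ∎

The factor $r$ in (7) increases with $t$. Hence $R$ is nonincreasing in each $c_i$, and $T_u(\lambda)\ge e^{-\lambda}$. The last inequality gives joint continuity of $T_u(\lambda)$ at $\lambda=0$, so $R$ is continuous.

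**Precise statement.** Fix $\alpha\in(0,1)$. With $c=c(\theta)$ given by (2), the upper bound is

$$\bar g_s^*=\sup\{\theta<M:\ R(c(\theta))>\alpha\}. \tag{13}$$

The lower bound $\underline g_s^*$ is minus the upper bound for $-g$, with $-L$ in the place of $M$. Replacing $R$ in (13) by $K$ gives Gaffke's bound $\bar g_s^G$. Replacing it by $K^0$ gives the Bayesian bootstrap quantile $\bar g_s^B$, which does not depend on $M$.

If all $\xi_i=M$, the three numbers equal $M$. Otherwise $R$ and $K$ decrease strictly and continuously from 1 to 0 as $\theta$ runs through $[\min\xi_i,M)$. Then $\bar g_s^*$ and $\bar g_s^G$ are the unique roots of $R=\alpha$ and $K=\alpha$.

## 3. BOUNDS FOR THE INNER PROBLEM

Let $\hat\mu_s$ be the sample mean and $\sigma^2$ the variance of $\xi_1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, so that $\Phi(z_\alpha)=1-\alpha$. Every statement about the upper bound has a mirror image for the lower one.

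**THEOREM 1.** *Let conditions 1 and 2 hold and let $0<\alpha<1$. Then:*

1. *For every $s\ge1$,*
$$\mathbf P^s\{\bar g_s^*<\mu\}\le\alpha,\qquad \mathbf P^s\{\underline g_s^*>\mu\}\le\alpha .$$

2. *For every sample, $\bar g_s^B\le\bar g_s^*\le\bar g_s^G$. The second inequality is strict if and only if $\bar g_s^G<\xi_i<M$ for some $i$.*

3. *For every sample,*
$$\bar g_s^*-\underline g_s^*<(M-L)\sqrt{2|\ln\alpha|/s}.$$

4. *Both bounds converge to $\mu$ with probability 1. If $\sigma>0$, then with probability 1*
$$\sqrt s\,(\bar g_s^*-\hat\mu_s)\to z_\alpha\sigma,\qquad s(\bar g_s^G-\bar g_s^B)\to M-\mu,$$
$$s(\bar g_s^*-\bar g_s^B)\to\delta=\frac{\int(g-\mu)_+^3\,dH}{\int(g-\mu)_+^2\,dH}.$$

PROOF

**1.** If $\mu=M$, then $\bar g_s^*=M$ almost surely. Otherwise take $\theta=\mu$ in (2). The $c_i$ are then bounded and i.i.d. with mean zero, and it suffices to show that

$$\mathbf P^s\{R(c)\le\alpha\}\le\alpha\qquad\text{for all }\alpha\in(0,1). \tag{14}$$

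*(a) Reductions.* We may assume that $c_1$ takes finitely many values. Indeed, replace it by its conditional means over finer and finer finite partitions of its range. These converge uniformly, and $R$ is continuous. By Fatou's lemma, (14) for the approximations bounds the probability in (14) by every $\alpha'>\alpha$. We may also assume that $c_1$ is not identically zero.

Let $\nu$ be the law of $c_1$ given $c_1>0$, and let $b$ be the mean of $\nu$. Since $c_1$ has mean zero, its law is a mixture of the laws

$$\frac b{b+t}\,(\text{unit mass at }-t)+\frac t{b+t}\,\nu,\qquad 0\le t\le1, \tag{15}$$

with weights $\mathbf P^s\{c_1=-t\}(b+t)/b$. It is therefore enough to treat independent $c_i$ having the laws (15) with fixed parameters $t_i$. Coordinates with $t_i=0$ vanish and do not affect $R$, so we delete them.

A *chain* is a finite sequence of vectors $x^0,\dots,x^N$, where $x^0=(-t_i)_i$ and each step raises one coordinate to a larger, positive value. Its *law* gives mass $R(x^j)-R(x^{j+1})$ to $x^j$ for $j<N$, and mass $R(x^N)$ to $x^N$. This is a probability law, because $R(x^0)=1$. Under it the event $R\le\alpha$ has probability at most $\alpha$.

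Call a law on a finite product set *controlled* if it is stochastically dominated by a mixture of laws of chains lying in that set. Domination means that every coordinatewise nondecreasing function has at least as large a mean under the mixture. The indicator of $R\le\alpha$ is nondecreasing, so every controlled law satisfies (14).

*(b) Equal positive values.* First replace $\nu$ in (15) by the unit mass at $b$. We show that the resulting product law is controlled.

Let $\zeta=1+1/b$, and let $Z_i$ be independent and uniform on $(1-1/t_i,\zeta)$. Then $\mathbf P\{Z_i>1\}=t_i/(b+t_i)$. For a set $I$ of indices, let $x_I$ have coordinates $b$ on $I$ and $-t_i$ elsewhere. Our vector can be realized as $c=x_{\{i:Z_i>1\}}$.

Form a random chain by raising to $b$ the coordinates with $Z_i>0$, in decreasing order of $Z_i$. Let $\mathcal A_{I,i}$ be the event that it contains the step from $x_I$ to $x_{I\cup\{i\}}$. Given this event, $Z_i$ has on $(0,\zeta)$ a density proportional to

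$$(\zeta-z)^{|I|}\prod_{l\notin I\cup\{i\}}(1-t_l+t_lz).$$

By Lemma 4, for nondecreasing $h$,

$$\begin{aligned}\mathbf Eh(c)&=h(x^0)+\sum_{I,i}\big(h(x_{I\cup\{i\}})-h(x_I)\big)\,\mathbf P\{\mathcal A_{I,i},\,Z_i>1\}\\ &\le h(x^0)+\sum_{I,i}\big(h(x_{I\cup\{i\}})-h(x_I)\big)\,\mathbf P\{\mathcal A_{I,i}\}\,R(x_{I\cup\{i\}}).\end{aligned}$$

The last expression is the mean of $h$ under the law of the random chain, averaged over the chain. So the product law is controlled.

*(c) Recovering $\nu$.* Let $y_1<\dots<y_m$ be the support of $\nu$, and let $b_k$ be the mean of $\nu$ conditioned on $[y_k,\infty)$. Thus $b_1=b$ and $b_m=y_m$.

We proceed in rounds $k=1,\dots,m-1$. In round $k$ write $\beta'=y_k$, $\beta=b_k$, $\beta''=b_{k+1}$. In one coordinate after another, replace the value $\beta$ by $\beta''$ with probability

$$p=\frac{\beta-\beta'}{\beta''-\beta'},$$

and by $\beta'$ otherwise. After the last round the coordinates are independent and have the laws (15). It remains to show that a single replacement, say in coordinate $i$, preserves control.

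At that moment $\beta$ is the largest possible value of coordinate $i$, and its other possible values are below $\beta'$. The replacement is therefore a monotone kernel and preserves domination. So we need only treat the law of one chain $x^0,\dots,x^N$. In every coordinate all possible values except the largest are at most $\beta'$. Hence **every step of the chain starts from a value at most $\beta'$**.

If coordinate $i$ never reaches $\beta$, nothing changes. Otherwise it equals $\beta$ exactly for $j_0\le j\le N$, with $j_0\geq1$. For these $j$ let $x^j[y]$ be $x^j$ with coordinate $i$ set to $y$, and put

$$A_j=R(x^j[\beta']),\qquad R_j=R(x^j),\qquad B_j=R(x^j[\beta'']),\qquad q_j=\frac{A_j-R_j}{A_j-B_j}\in(0,1).$$

Put also $q_{N+1}=1$ and $R_{N+1}=B_{N+1}=0$. In step (d) we prove that

$$q_j\le q_{j+1},\qquad q_{j+1}(B_j-B_{j+1})\ge p\,(R_j-R_{j+1}),\qquad j_0\le j\le N. \tag{16}$$

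Granting this, choose a random index $l\in\{j_0,\dots,N+1\}$ with $\mathbf P\{l\le j\}=q_j$. Form a new chain from the following points, in this order:

- the points $x^j$ with $j<j_0$;
- the points $x^j[\beta']$ with $j_0\le j<l$;
- the points $x^j[\beta'']$ with $\max(j_0,l-1)\le j\le N$.

Call the superscript $j$ the level of a point. Under the mixture of the laws of the new chains, the probability of a level at least $j$ is $q_jB_j+(1-q_j)A_j=R_j$ for $j\ge j_0$. For $j<j_0$ it is $R(x^j)$. So the level has the same distribution as before.

The mixture gives the point $x^j[\beta'']$ the mass $q_{j+1}(B_j-B_{j+1})$. The replacement gives it the mass $p(R_j-R_{j+1})$. By (16), the mixture results from the replaced law by moving mass from $x^j[\beta']$ up to $x^j[\beta'']$. Control is thus preserved.

*(d) Proof of (16).* The quantity $yR(x^N[y])$ has the form $\int_0^\infty e^{-\lambda/y}\Psi(\lambda)\,d\lambda$ with $\Psi\ge0$, so it increases with $y$. Hence $B_N\ge(\beta/\beta'')R_N\ge pR_N$. This is (16) for $j=N$.

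For $j<N$ introduce the commuting operators $S_y\psi(\lambda)=\mathbf E\psi(\lambda+y\varepsilon)$, $y\ge0$. They preserve the order $\succeq$ on $(0,\infty)$. Indeed, for $y>0$ the ratio $S_y\psi_1/S_y\psi_2$ at $\lambda$ is the mean of $\psi_1/\psi_2$ over $(\lambda,\infty)$ with the weight $e^{-x/y}\psi_2(x)$. For $0\le y<y'$ we have the identities

$$S_y\Psi-S_{y'}\Psi=(y'-y)S_yS_{y'}(-\Psi'),\qquad S_{y'}=S_y\Big(\frac y{y'}+\Big(1-\frac y{y'}\Big)S_{y'}\Big). \tag{17}$$

By Lemma 2, $d_u$ is log-concave. Hence $d_u(\lambda+x)/d_u(\lambda)$ is nonincreasing in $\lambda$ for $x\ge0$, and $d_u\succeq S_{y'}d_u$. The second identity now gives

$$S_yd_u\succeq S_{y'}d_u,\qquad 0\le y\le y'. \tag{18}$$

Let $\Psi_j=\big(\prod_{n\ne i}S_{v_n}\big)T_u$, with $u,v$ taken from $x^j$, and let $\psi_j=-\Psi_j'$. Then $R(x^j[y])=S_y\Psi_j(0)$. Put $\rho(\psi)=S_{\beta''}\psi(0)/S_\beta\psi(0)$. This is the mean of an increasing function under the density proportional to $e^{-\lambda/\beta}\psi$. So $\psi\succeq\tilde\psi$ implies $\rho(\psi)\ge\rho(\tilde\psi)$. By (17),

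$$q_j=\frac p{\rho(S_{\beta'}\psi_j)},\qquad \frac{B_j-B_{j+1}}{R_j-R_{j+1}}=\rho(\Psi_j-\Psi_{j+1}).$$

Therefore (16) follows from

$$\psi_j\succeq\psi_{j+1},\qquad \Psi_j-\Psi_{j+1}\succeq S_{\beta'}\psi_{j+1}. \tag{19}$$

The step from $x^j$ to $x^{j+1}$ raises some coordinate other than $i$ from $y$ to $y'>0$. Let $d=d_u$ with $u$ taken from $x^{j+1}$. Let $S$ be the product of the $S_{v_n}$ over all coordinates except these two. Then $\psi_{j+1}=SS_{y'}d$.

If $y>0$, then

$$\psi_j=SS_yd,\qquad \Psi_j-\Psi_{j+1}=(y'-y)SS_{y'}S_yd .$$

Since $y<y'$ and $y\le\beta'$, both relations (19) follow from (18).

If $y=-t<0$, then in the notation of Lemma 2

$$\psi_j=Sd_{\tilde u},\qquad \Psi_j-\Psi_{j+1}=S(rd+y'S_{y'}d).$$

Lemma 2 and (18) give $d_{\tilde u}\succeq d\succeq S_{y'}d$, which yields the first relation. They also give $rd\succeq d\succeq S_{y'}d$. Hence

$$rd+y'S_{y'}d\succeq S_{y'}d\succeq S_{\beta'}S_{y'}d,$$

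which yields the second. This proves (16), and with it statement 1.

**2.** Lemma 3 gives $K^0\le R\le K$, and hence both inequalities. If all $\xi_i=M$, the bounds coincide. Otherwise put $\theta=\bar g_s^G$. Then $K=\alpha<1$, so $\Lambda>0$ almost surely. By Lemma 3, $R<\alpha$ if some $u_i\in(0,1)$, and $R=\alpha$ if not. The condition $u_i\in(0,1)$ means $\theta<\xi_i<M$.

**3.** Scale so that $L=0$ and $M=1$. We use Gaffke's inequality ([6]; see also [11, formula (6)]):

$$K(c)\prod_i(1+tc_i)\le1\qquad\text{for }0\le t\le1 .$$

Suppose that $\theta=\bar g_s^G>\hat\mu_s$, and take $t=1-\hat\mu_s/\theta$. The function $\ln(1+tc_i)$ is concave in $\xi_i$, so it lies above its chord on $[0,1]$. Together with Pinsker's inequality this gives

$$\frac{|\ln\alpha|}s\ge\hat\mu_s\ln\frac{\hat\mu_s}\theta+(1-\hat\mu_s)\ln\frac{1-\hat\mu_s}{1-\theta}>2(\theta-\hat\mu_s)^2 .$$

So in all cases $\bar g_s^*-\hat\mu_s<\sqrt{|\ln\alpha|/(2s)}$. Adding the mirror inequality proves the statement.

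**4.** If $\sigma=0$, convergence follows from $\bar g_s^*\ge\min\xi_i=\mu$ and the last estimate. Let $\sigma>0$, and fix a sequence of observations whose empirical laws converge weakly to the law of $\xi_1$. Almost every sequence has this property.

We use the fact that log-concave densities which converge weakly to a continuous density converge uniformly [4, Proposition 2]. Nonzero linear combinations of the $\varepsilon_i$ have log-concave densities.

Let $\theta=\hat\mu_s+x_s\sigma/\sqrt s$, where $x_s\to x$. Put $\lambda_s=\sum_{i\ge1}u_i$ and $V=\sum_{i\ge1}u_i^2$. Then $V/s$ has a positive limit, and

$$\frac1V\sum_{i\ge1}u_i^3\to\gamma:=\frac\delta{M-\mu}.$$

Let $p_Y$ be the density of $Y$. Then $\Pi=\mathbf E\,p_Y(\Lambda)$ is the density of $Y-\Lambda$ at zero. Lyapunov's central limit theorem and the quoted fact give

$$K\to1-\Phi(x),\qquad \sqrt s\,\Pi\to(M-\mu)\varphi(x)/\sigma. \tag{20}$$

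We claim that

$$\frac{dK}{d\theta}=-\frac{s\,\Pi}{M-\theta},\qquad K-K^0=\Pi,\qquad K-R=(1-\gamma+o(1))\,\Pi. \tag{21}$$

For the first relation write $(M-\theta)(Y-\Lambda)=\Gamma\,(W-\theta)$, where $\Gamma=\sum_0^s\varepsilon_i$ and $W=(M\varepsilon_0+\sum\xi_i\varepsilon_i)/\Gamma$. Then $K=\mathbf P\{W>\theta\}$, the variables $\Gamma$ and $W$ are independent, and $\mathbf E\Gamma^{-1}=1/s$. The second relation follows from

$$\mathbf P\{Y>\lambda\}-\mathbf P\{Y-\varepsilon_0>\lambda\}=p_Y(\lambda).$$

For the third relation we apply (11) with $\lambda=\lambda_s+t\sqrt V$. The following limits are uniform for bounded $t$.

Under $w$, the variable $y=\sqrt V(z-1)$ has a concave log-density, equal on bounded sets to $\text{const}-ty-y^2/2+o(1)$. So it converges, with all moments, to the normal law with mean $-t$ and variance 1. Therefore

$$\sqrt V\operatorname{Cov}(z,\iota)\to\varphi(t),\qquad \langle(z-1)^2\rangle=O(1/V).$$

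By the central limit theorem, $\sqrt V\,p_Y(\lambda)$ and $\sqrt V\,p_j(\lambda)$ tend to $\varphi(t)$. The latter convergence is uniform in $j$, since it holds for every choice $j=j(s)$. Further,

$$\frac z{1-u+uz}=1+(1-u)(z-1)+O\big((z-1)^2\big)$$

uniformly in $u\in[0,1]$ and $z>0$. Hence

$$\chi(z)/\chi(1)=1+(1-\gamma+o(1))(z-1)+O\big((z-1)^2\big).$$

Substitution in (11) gives

$$\mathbf P\{Y>\lambda\}-T_u(\lambda)=(1-\gamma)p_Y(\lambda)+o(s^{-1/2}).$$

For arbitrary $\lambda>0$ the left side lies between 0 and $p_Y(\lambda)$ by (9), and $\sup p_Y=O(s^{-1/2})$. The variables $(\Lambda-\lambda_s)/\sqrt V$ are tight. So we may substitute $\lambda=\Lambda$ and take expectations, which finishes the proof of (21).

By (20) and (21), each of the monotone functions $K$, $R$, $K^0$ tends to $1-\Phi(x)$. Thus all three bounds equal $\hat\mu_s+(z_\alpha+o(1))\sigma/\sqrt s$. Finally,

$$K(c(\bar g_s^*))-K(c(\bar g_s^G))=(K-R)(c(\bar g_s^*)).$$

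The mean value theorem, (20) and (21) now give $s(\bar g_s^G-\bar g_s^*)\to(M-\mu)(1-\gamma)=M-\mu-\delta$. The same argument with $K^0$ in the place of $R$ gives $s(\bar g_s^G-\bar g_s^B)\to M-\mu$. Subtraction yields the remaining limit. ∎

The gain is largest when $M$ is far above the typical values of the cost. One test case in [5] is the sum of ten independent variables uniform on $[-1,1]$, for which $M-\mu=10$. By symmetry and the Cauchy–Schwarz inequality, $\delta^2$ is at most the ratio of the fourth moment to the second, and this ratio is below 10. The term $10/s$ in Gaffke's bound is thus reduced to less than $3.17/s$.

For two-point laws the constant $\delta$ is sharp in the following sense. Let $\xi_1$ take the two values $x_0<x_1\le M$, so that $\delta=x_1-\mu$. Someone who knew these values could use the rescaled Clopper–Pearson bound, which is the smallest valid bound increasing in the number of observations equal to $x_1$ [5, Lemma 1′]. That bound is Gaffke's bound with $M=x_1$. By statement 4, $\bar g_s^*$ differs from it by $o(1/s)$ with probability 1, although it does not use knowledge of the two values.

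## 4. BOUNDS FOR THE OPTIMAL VALUE

Suppose that (1) has a minimizer $x^*$ and that each $f(x,\cdot)$ satisfies condition 1, with limits which may depend on $x$. Denote the bounds for $g=f(x,\cdot)$ by $\underline F^*(s,x)$ and $\bar F^*(s,x)$. Let $\hat x\in X$ be a decision fixed before the sample is drawn, for example one computed from earlier observations.

Apply statement 1 of Theorem 1 to the lower bound at $x^*$ and to the upper bound at $\hat x$. On an event of probability at least $1-2\alpha$,

$$\inf_{x\in X}\underline F^*(s,x)\le\min_{x\in X}F(x)\le F(\hat x)\le\bar F^*(s,\hat x).$$

No assumption on the size or the dimension of $X$ is needed. By statement 2, both ends are at least as tight as those obtained in the same way from Gaffke's bounds.

The guarantee concerns a prescribed sample size, and it does not allow $\hat x$ to be fitted to the same sample. Convexity of $\bar F^*(s,x)$ in $x$ is not asserted. Identical distribution enters the proof through the common positive part $\nu$ in (15). Whether (14) holds for all independent $c_i\ge-1$ with mean zero is left open.
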